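# A One-Inequality Convergence Proof for the Proximal Point Method in Quasiconvex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Papa Quiroz and Oliveira for the proximal point method with a proper lower semicontinuous quasiconvex objective $f$. One inequality covers both the Euclidean space and the nonnegative orthant, with the same class of proximal distances as in their work. It shows that, along any infinite run of the method, the values decrease and the iterates converge, provided some feasible point has value at most $\inf_k f(x^k)$. If moreover $f$ is finite and continuous on the feasible set and the parameters satisfy $\sum_k1/\lambda_k=\infty$, the limit is a global minimizer or satisfies $0\in\partial f(\bar x)$. For continuously differentiable $f$, this gives both their KKT theorem and their sufficient condition for optimality, without separability of the distance and without the Arrow–Enthoven theorem. Two assertions of their 2008 preprint on nonsmooth functions on the orthant are false as stated. We give counterexamples and prove corrected versions.

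**Keywords:** Proximal point method, quasiconvex functions, proximal distances, Fejér monotonicity, KKT points.

## 1 Introduction

This note concerns the problem

$$\min\{f(x):x\in\overline C\},\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and quasiconvex, and $C$ is a nonempty open convex set. The cases of interest are $C=\mathbb R^n$ and $C=\mathbb R^n_{++}$.

The proximal point method goes back to Martinet [10]. For convex problems, Auslender and Teboulle [2] developed it with a general proximal distance $d$ in place of the squared norm. Quasiconvex problems on the orthant were treated for particular distances by Cunha et al. [6] and Souza et al. [16].

Papa Quiroz and Oliveira [12] (see also the later article [13]) asked only for a stationary point of each subproblem:

$$0\in\widehat\partial\big(f+\lambda_kd(\cdot,x^{k-1})\big)(x^k).$$

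Their main result says that the iterates converge when $U=\{z\in\overline C:f(z)\le\inf_kf(x^k)\}$ is nonempty. Under further hypotheses it identifies the limit as a critical, KKT or optimal point [12, Theorems 3.3–3.5 and 4.3–4.5, Corollary 4.2].

Their proof runs a Fejér argument once for each feasible set. To reach the KKT conditions, it then assumes that $d$ is separable and treats zero and positive coordinates by different arguments. Optimality in the smooth case is deduced from a theorem of Arrow and Enthoven [1].

Later, Langenberg and Tichatschke [9] and Papa Quiroz, Mallma Ramirez and Oliveira [11] obtained stationarity for constrained problems with locally Lipschitz quasiconvex objectives. In the convex Euclidean case, convergence also follows from the rectifiability of self-contracted sequences; see Daniilidis et al. [7] and Böhm and Daniilidis [4]. Chen, Fan and So [5] treat nonconvex objectives with separable Bregman kernels under a scaled Kurdyka–Łojasiewicz property.

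Our proof uses a single estimate. Let $g^k$ be the subgradient produced at step $k$, and let $H$ be the distance induced by $d$. If $f\le f(x^k)$ on the closed ball of centre $z\in\overline C$ and radius $r\ge0$, then

$$r\|g^k\|\le\lambda_k\big[H(z,x^{k-1})-H(z,x^k)\big].$$

- With $r=0$, it gives descent and convergence.
- With $r>0$, it gives $\sum_k\|g^k\|/\lambda_k<\infty$ whenever $f$ is finite and continuous on $\overline C$ and the limit is not optimal. This step replaces both the coordinate analysis and the Arrow–Enthoven theorem in the smooth KKT result.

The case $r=0$ is the Fejér argument of [12], and we claim no new idea for it. Testing such an inequality at the previous iterate to obtain descent is standard in the convex case; see for instance [4]. The use of a ball inside a level set comes from subgradient methods for quasiconvex functions; see Kiwiel [8]. It is also akin to the classical estimate for Fejér sequences whose target set has interior points [3, Chapter 5]. Our contribution is to observe that this device makes a separate analysis of the boundary unnecessary.

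Two assertions of [12] cannot be proved, because they are false. These are item (ii) of its Theorem 4.5 for nonsmooth $f$, and the positivity of the iterates in its Theorem 4.1 for arbitrary lower semicontinuous $f$. Our comparisons of proofs and our corrections refer to the preprint [12]; we rely on [9, 11, 13] only for their announced results.

Section 2 fixes the definitions. Section 3 proves the main theorem and specializes it to $\mathbb R^n$. Section 4 treats the orthant and gives the counterexamples, and Section 5 concludes.

## 2 Basic Results

### 2.1 Subgradients and Quasiconvex Functions

A vector $g$ is a *regular subgradient* of $f$ at a point $x\in\operatorname{dom}f$, written $g\in\widehat\partial f(x)$, if

$$f(y)\ge f(x)+\langle g,y-x\rangle+o(\|y-x\|)\qquad(y\to x).$$

We write $g\in\partial f(x)$ if there are $x^j\to x$ and $g^j\in\widehat\partial f(x^j)$ with $f(x^j)\to f(x)$ and $g^j\to g$. A *generalized critical point* is a point with $0\in\partial f(x)$.

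Three facts follow directly from these definitions (see [15, Chapter 8]):

- $0\in\widehat\partial f(x)$ at a minimizer;
- $\widehat\partial(f+h)(x)=\widehat\partial f(x)+\nabla h(x)$ if $h$ is differentiable at $x$;
- $\widehat\partial f=\partial f=\{\nabla f\}$ if $f$ is continuously differentiable.

The function $f$ is *quasiconvex* if its value at each point of a segment is at most the larger of its values at the endpoints.

### 2.2 Proximal Distances

**Definition 2.1** Functions $d:\mathbb R^n\times C\to[0,+\infty]$ and $H:\overline C\times C\to[0,+\infty)$ form a *proximal pair* if the following conditions hold.

**(D)** For each $y\in C$, the function $d(\cdot,y)$ is convex, lower semicontinuous and coercive, and $d(y,y)=0$. It is continuously differentiable on $C$, equals $+\infty$ outside $\overline C$, and has no subgradient outside $C$.

**(H1)** $\langle z-x,\nabla_1d(x,y)\rangle\le H(z,y)-H(z,x)$ for all $x,y\in C$ and $z\in\overline C$.

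**(H2)** For each $z\in\overline C$, the level sets of $H(z,\cdot)$ are bounded.

**(H3)** For each $z\in\overline C$ and each bounded sequence $\{y^k\}\subset C$, we have $y^k\to z$ if and only if $H(z,y^k)\to0$.

Since $y$ minimizes $d(\cdot,y)$, we have $\nabla_1d(y,y)=0$. Applying (H3) to constant sequences shows that $H(z,y)=0$ if and only if $z=y$.

These are the axioms of Auslender and Teboulle [2]. For $C=\mathbb R^n_{++}$, every pair in the class $\mathcal F_+(\mathbb R^n_+)$ of [12] satisfies them. For $C=\mathbb R^n$, the pair $d(x,y)=H(x,y)=\frac12\|x-y\|^2$ satisfies them, because

$$H(z,y)-H(z,x)=\langle z-x,x-y\rangle+\tfrac12\|x-y\|^2.$$

## 3 Proximal Point Method

Fix a proximal pair, parameters $\lambda_k>0$ and a point $x^0\in C$. At step $k\ge1$, the method stops if $0\in\widehat\partial f(x^{k-1})$. Otherwise it selects $x^k\in C$ with

$$0\in\widehat\partial\big(f+\lambda_kd(\cdot,x^{k-1})\big)(x^k).\tag{3.1}$$

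Equivalently,

$$g^k:=-\lambda_k\nabla_1d(x^k,x^{k-1})\in\widehat\partial f(x^k).\tag{3.2}$$

Requiring $x^k\in C$ excludes no infinite run, since the next subproblem is specified only for such points.

**Proposition 3.1** *Let $f$ be lower semicontinuous, bounded from below and finite at some point of $C$. For $y\in C$ and $\lambda>0$, the function $f+\lambda d(\cdot,y)$ has a global minimizer $x$. This point lies in $C$, so that the step (3.1) can be performed, in each of the following cases:*

- *$C=\mathbb R^n$;*
- *$d(\cdot,y)=+\infty$ outside $C$;*
- *$f$ is finite and locally Lipschitz on $\overline C$.*

**Proof.** The function is proper, lower semicontinuous and coercive, so $x$ exists. The first two cases are clear.

In the third case, let $L$ be a Lipschitz constant of $f$ on $\overline C$ near $x$. Minimality gives $d(x+tv,y)-d(x,y)\ge-tL\|v\|/\lambda$ for every $v$ and all small $t>0$. A convex function that is finite at $x$ and has no directional derivative equal to $-\infty$ there has a subgradient at $x$ [14, Theorem 23.3]. Hence $x\in C$ by (D). ■

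### 3.1 Convergence Results

**Assumption A.** $f$ is proper, lower semicontinuous and quasiconvex.

**Assumption B.** The method generates an infinite sequence $\{x^k\}$. In particular, $g^k\ne0$ for all $k\ge1$.

Put

$$f_\infty=\inf_kf(x^k),\qquad U=\{z\in\overline C:f(z)\le f_\infty\}.$$

Every solution of (1.1) belongs to $U$, so $U\neq\emptyset$ whenever (1.1) is solvable.

**Lemma 3.1** *Under Assumptions A and B, let $k\ge1$, $z\in\overline C$ and $r\ge0$. If $f\le f(x^k)$ on the closed ball of centre $z$ and radius $r$, then*

$$r\|g^k\|\le\langle g^k,x^k-z\rangle\le\lambda_k\big[H(z,x^{k-1})-H(z,x^k)\big].\tag{3.3}$$

**Proof.** Let $w=z+rg^k/\|g^k\|$, so that $f(w)\le f(x^k)$. By quasiconvexity and (3.2), as $t\downarrow0$,

$$0\ge f\big(x^k+t(w-x^k)\big)-f(x^k)\ge t\langle g^k,w-x^k\rangle+o(t).$$

Thus $\langle g^k,w-x^k\rangle\le0$, which is the first inequality. The second is (H1) multiplied by $\lambda_k$. ■

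**Theorem 3.1** *Under Assumptions A and B, the following statements hold.*

**a.** *The sequence $\{f(x^k)\}$ is strictly decreasing.*

**b.** *If $U\ne\emptyset$, then $\{x^k\}$ converges to a point $\bar x\in U$. If $U=\emptyset$, then $\|x^k\|\to\infty$ and $f(x^k)\to\inf_{\overline C}f$.*

**c.** *Let $U\ne\emptyset$, and let the restriction of $f$ to $\overline C$ be finite and continuous. Then $\bar x$ solves (1.1) or $\sum_k\|g^k\|/\lambda_k<\infty$. Consequently, if $\sum_k1/\lambda_k=\infty$, then $\bar x$ solves (1.1) or $0\in\partial f(\bar x)$.*

**d.** *Let $U\ne\emptyset$, $d=H$ on $\overline C\times C$, and $\liminf_k\lambda_k=0$. If each $x^k$ is a global minimizer of $f+\lambda_kd(\cdot,x^{k-1})$, then $\bar x$ solves (1.1).*

**Proof.** **a.** Suppose $f(x^{k-1})\le f(x^k)$. Then (3.3) with $z=x^{k-1}$ and $r=0$ gives $H(x^{k-1},x^k)\le0$. So $x^k=x^{k-1}$ and $g^k=0$, which is excluded.

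**b.** By **a** and lower semicontinuity, every cluster point of $\{x^k\}$ lies in $U$. This settles the case $U=\emptyset$, in which $f>f_\infty$ throughout $\overline C$.

For each $z\in U$, (3.3) with $r=0$ shows that $H(z,x^k)$ is nonincreasing. If $U\neq\emptyset$, then $\{x^k\}$ is bounded by (H2), so it has a cluster point $\bar x\in U$. The nonincreasing sequence $H(\bar x,x^k)$ tends to $0$ along a subsequence by (H3), and hence tends to $0$. By (H3) again, $x^k\to\bar x$.

**c.** Suppose $\bar x$ is not a solution. By continuity, there is a closed ball in $C$, of centre $z$ and radius $r>0$, on which $f<f(\bar x)\le f_\infty$. Dividing (3.3) by $\lambda_k$ and summing gives

$$r\sum_{k\ge1}\frac{\|g^k\|}{\lambda_k}\le H(z,x^0).$$

If $\sum_k1/\lambda_k=\infty$, a subsequence of $\{g^k\}$ therefore tends to $0$. Since $x^k\to\bar x$ and $f(x^k)\to f(\bar x)$, we get $0\in\partial f(\bar x)$.

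**d.** For $z\in U$, minimality of $x^k$ and monotonicity of $H(z,x^k)$ give

$$f(\bar x)\le f(x^k)\le f(z)+\lambda_kH(z,x^{k-1})\le f(z)+\lambda_kH(z,x^0).$$

Hence $f(\bar x)\le f(z)$. For $z\in\overline C\setminus U$ we have $f(\bar x)\le f_\infty<f(z)$. ■

### 3.2 Unconstrained Minimization

Take $C=\mathbb R^n$ and $d=H=\frac12\|x-y\|^2$. Parts **b** and **d** then contain Theorems 3.3 and 3.5 of [12]. Theorem 3.4 of [12] is the following corollary.

**Corollary 3.1** *In this setting, suppose that Assumptions A and B hold, $U\ne\emptyset$ and $\{\lambda_k\}$ is bounded. Then $g^k\to0$. If $f$ is also continuous on $\operatorname{dom}f$, then $0\in\partial f(\bar x)$.*

**Proof.** Since $\{x^k\}$ converges, $g^k=\lambda_k(x^{k-1}-x^k)\to0$. The points $\bar x$ and $x^k$, $k\geq1$, lie in $\operatorname{dom}f$, so continuity there gives $f(x^k)\to f(\bar x)$. ■

## 4 Proximal Point Method on the Nonnegative Orthant

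From now on $C=\mathbb R^n_{++}$. Parts **b** and **d** of Theorem 3.1 contain Theorems 4.3 and 4.4 of [12]. It remains to discuss the KKT conditions.

### 4.1 Smooth Functions

**Corollary 4.1** *Suppose that Assumptions A and B hold, $U\ne\emptyset$, $f$ is continuously differentiable and $\sum_k1/\lambda_k=\infty$. Then $\bar x$ is a KKT point:*

$$\bar x\ge0,\qquad\nabla f(\bar x)\ge0,\qquad\bar x_i\,\frac{\partial f}{\partial x_i}(\bar x)=0\quad(i=1,\dots,n).$$

*If $\nabla f(\bar x)\ne0$, then $\bar x$ solves (1.1). This occurs, in particular, if $\limsup_k\lambda_k\big(\nabla_1d(x^k,x^{k-1})\big)_i<0$ for some $i$.*

**Proof.** By Theorem 3.1 **c**, either $\bar x$ minimizes $f$ on $\mathbb R^n_+$ or $\nabla f(\bar x)=0$. Both alternatives imply the KKT conditions. For the last sentence, note that

$$-\lambda_k\nabla_1d(x^k,x^{k-1})=\nabla f(x^k)\to\nabla f(\bar x).\qquad■$$

This contains Corollary 4.2 of [12], where $d$ is assumed separable and $\{\lambda_k\}$ bounded.

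### 4.2 Nonsmooth Functions

For separable $d$ and bounded $\{\lambda_k\}$, Theorem 4.5 of [12] asserts that, for every $i$,

$$\text{(i) }\ \bar x_i\ge0,\qquad\text{(ii) }\ \liminf_kg_i^k\ge0,\qquad\text{(iii) }\ \liminf_kx_i^kg_i^k\ge0.$$

All three hold for continuously differentiable $f$, by Corollary 4.1. They also hold if $f$ is finite and continuous on $\mathbb R^n_+$ and $\bar x$ is not optimal, since Theorem 3.1 **c** then gives $g^k\to0$.

In general (ii) fails; see Example 4.1. The next result, which is not needed for anything above, proves (i), a stronger form of (iii), and (ii) with an upper limit.

**Proposition 4.1** *Suppose that Assumptions A and B hold, $U\ne\emptyset$, $\{\lambda_k\}$ is bounded and $d(x,y)=\sum_id_i(x_i,y_i)$. Then, for every $i$,*

$$\bar x_i\ge0,\qquad\limsup_kg_i^k\ge0,\qquad\lim_kx_i^kg_i^k=0.$$

**Proof.** The first claim holds because $\bar x\in U$. Let $\delta_i(s,u)$ be the derivative of $d_i(s,u)$ with respect to $s$. It is continuous and nondecreasing in $s$, and vanishes at $s=u$. Also $g_i^k=-\lambda_k\delta_i(x_i^k,x_i^{k-1})$.

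If $x,y\in C$ differ only in coordinate $i$, then (H1) reads

$$(z_i-x_i)\,\delta_i(x_i,y_i)\le H(z,y)-H(z,x).\tag{4.1}$$

*Case $\bar x_i=0$.* For each $j$, let $y^{k,j}$ be $x^k$ with its $j$-th coordinate replaced by $x_j^{k-1}$. Then $y^{k,j}\to\bar x$, so (4.1) and (H3) give

$$(\bar x_j-x_j^k)\,\delta_j(x_j^k,x_j^{k-1})\le H(\bar x,y^{k,j})\to0.$$

The sum of the left sides over $j$ is $\langle g^k,x^k-\bar x\rangle/\lambda_k$, which is nonnegative by (3.3). Hence each left side tends to $0$. Taking $j=i$ yields $x_i^kg_i^k\to0$. Moreover, $x_i^k<x_i^{k-1}$ for infinitely many $k$, and $g_i^k\ge0$ for those $k$.

*Case $t:=\bar x_i>0$.* It suffices to show that $\delta_i(s,u)\to0$ as $s,u\to t$, since then $g_i^k\to0$. This is immediate if $\delta_i$ is jointly continuous, but the axioms alone also imply it.

Fix the other coordinates, and add (4.1) around the cycles $t,u,t$ and $t,u,s,t$. For every $c=z_i\ge0$ we obtain

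$$(c-u)\delta_i(u,t)+(c-t)\delta_i(t,u)\le0,$$

$$(c-u)\delta_i(u,t)+(c-s)\delta_i(s,u)+(c-t)\delta_i(t,s)\le0.$$

Use each inequality with $c=0$ and with $c=2t$. Since $\delta_i(u,t)\to0$ as $u\to t$, the first gives $\delta_i(t,u)\to0$. The second then gives $\delta_i(s,u)\to0$. ■

### 4.3 Two Counterexamples

Both examples use the separable pair

$$d(x,y)=H(x,y)=\sum_i\big(x_i\log(x_i/y_i)-x_i+y_i\big),$$

for which $g_i^k=\lambda_k\log(x_i^{k-1}/x_i^k)$.

**Example 4.1** *Condition (ii) can fail for a nonnegative, convex, Lipschitz function.* Let $n=2$. For $k\ge0$, put

$$t_k=e^{-k},\qquad s_k=10^{-3}e^{-2k-2(-1)^k},\qquad\lambda_k=1+2t_k,\qquad\theta_k=\lambda_k\big(2+4(-1)^k\big).$$

Let $x^k=(s_k,t_k)$, and define

$$\ell_k(x)=t_k+t_k^2+\theta_k(x_1-s_k)+\lambda_k(x_2-t_k),\qquad f=\max\Big\{0,\ \sup_{k\ge0}\ell_k\Big\}.$$

We have $|\theta_k|\le18$ and $0<s_k\le10^{-3}e^2t_k^2$. So for $j\ne k$ and $m=\min\{j,k\}$,

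$$\ell_j(x^j)-\ell_k(x^j)=(t_j-t_k)^2-\theta_k(s_j-s_k)\ge\big[(1-e^{-1})^2-18\cdot10^{-3}e^2\big]t_m^2>0.$$

Thus $f(x^j)=\ell_j(x^j)=t_j+t_j^2$. The function $f$ is convex, and it is Lipschitz because the gradients of the $\ell_k$ are bounded. For $j\ge1$,

$$\lambda_j\Big(\log\frac{s_{j-1}}{s_j},\ \log\frac{t_{j-1}}{t_j}\Big)=(\theta_j,\lambda_j)=\nabla\ell_j\in\widehat\partial f(x^j),$$

which is (3.2).

By continuity, $f(0)=0<f(x^j)$ for all $j\geq0$. Hence $0\in U$, and the method never stops. The parameters are bounded, yet $g_1^k=\theta_k\to-2$ along odd $k$.

The argument for (ii) in [12] breaks where inequalities $x_i^{k}>x_i^{k-1}$, known only along a subsequence, are chained as if the indices were consecutive.

**Example 4.2** *A positive iterate need not exist, even for a continuous, nonnegative, quasiconvex function.* Let $n=1$, $f(x)=\sqrt{|x|}$, $x^0=1$ and $\lambda_1=\frac12$. The method does not stop at $x^0$. For $x>0$, the derivative of $f+\frac12d(\cdot,1)$ is

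$$\frac{1+\sqrt x\,\log x}{2\sqrt x}\ge\frac{1-2/e}{2\sqrt x}>0.$$

So (3.1) has no positive solution, contrary to [12, Theorem 4.1]. An additional hypothesis, such as one of those in Proposition 3.1, is needed.

## 5 Conclusion

The convergence theorem of Papa Quiroz and Oliveira follows from inequality (3.3), applied at the previous iterate, at points of $U$, and on a ball below the limiting level. The proof of Theorem 3.1 uses no coordinates and no quoted convergence or optimality theorem. For smooth objectives it also removes the separability of $d$, and it weakens boundedness of $\{\lambda_k\}$ to $\sum_k1/\lambda_k=\infty$. The two assertions of [12] refuted in Section 4.3 are replaced by Propositions 3.1 and 4.1.
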